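# Mostly normal in every direction: a Cramér–Wold theorem for trimmed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two univariate laws are at zero trimmed Wasserstein distance when their quantile functions agree on a fraction $1-\alpha$ of the levels, whatever happens on the rest. We show that this freedom disappears in high dimension if the comparison is made along every direction, even with a different trimming for each one. Let $Q$ be log-concave on $\mathbb R^d$, $P$ arbitrary and $0<\alpha<1$. If all standardized trimmed distances between their projections are at most $\delta$, then $P$ and $Q$ differ on every half-space by at most $C_\alpha/\log(2+\min(d,1/\delta))$. This order is optimal for small $\delta\ge 1/d$. The bound improves to $C/d$ under exact agreement on the half-spaces whose boundaries pass near the mean of $Q$, and a version without rate holds well beyond log-concavity. If instead a normal law is fitted separately to each projection and $\alpha<1/2$, the logarithmic bound holds for the Kolmogorov distance between each projection and its fit. In particular, an infinite-dimensional process whose linear combinations are all normal after trimming at a fixed level $\alpha<1/2$ is Gaussian. This fails for every $\alpha>1/2$.

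*Key words:* Impartial trimming, Wasserstein distance, Cramér–Wold theorem, High dimension, Radon transform.

## 1 Introduction.

Trimming lets a statistician validate a model for the bulk of a distribution without committing to the rest. Munk and Czado (1998) compared quantile functions on a central window of levels. Alvarez-Esteban et al. (2008) let the distributions select the levels to be discarded, and Alvarez-Esteban et al. (2010) used this impartial trimming to define and test that a univariate law is *mostly normal*. On the line these notions are much weaker than equality or normality, as they are meant to be.

Projections are the simplest way of taking such methods to multivariate or functional data; see Manole et al. (2022) for symmetric trimming. Without trimming, the Cramér–Wold theorem justifies this. With trimming there is a basic question to answer. What do we know about a distribution if each of its projections fits the model after discarding a part, which may change with the direction?

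The extensions of the Cramér–Wold theorem that we know of mostly restrict the directions and keep each projection whole (Bélisle et al., 1997; Cuesta-Albertos et al., 2007b; Cholaquidis and Hernández-Banadik, 2026). So does the characterization of Gaussian processes in Cuesta-Albertos et al. (2007a). Incomplete projections are studied in tomography, in fixed dimension. There, the hyperplanes meeting a ball do not determine a measure, and those missing it say nothing about how mass is arranged inside. These are the interior and exterior problems (Natterer, 1986; see also Boman and Lindskog, 2009).

We prove that high dimension changes the answer. For a broad class of high-dimensional reference laws, any fixed positive fraction of the quantiles of each projection nearly determines all the others. The competing law is arbitrary, and so is the position of the retained levels. We find the optimal stability modulus for log-concave references and obtain exact uniqueness theorems for processes. When the normal model is fitted direction by direction, the same phenomenon occurs provided that more than half of the mass is kept. To our knowledge, no results of this kind were available, even for a Gaussian reference.

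The proofs start from the known fact that typical projections in high dimension are close to normal scale mixtures (Sudakov, 1978; Diaconis and Freedman, 1984). Klartag (2010), the closest work in method, showed that a change of position makes this true without moment assumptions. We show that the trimmed fit identifies the mixing law. A small random tilt of any given direction then acts on its projection as a Gaussian convolution. The tilted distribution functions are nearly analytic, so agreement spreads from the retained levels to the discarded ones.

Section 2 contains the definitions and results. Section 3 gives examples on the role of the assumptions and the sharpness of the bounds. The proofs are in the Appendix.

## 2 Trimmed projections in high dimension.

### 2.1 Trimmed distance along projections.

Let $0<\alpha<1$, and let $\mathcal C_\alpha$ be the class of absolutely continuous $h:[0,1]\to[0,1]$ with $h(0)=0$, $h(1)=1$ and $0\le h'\le 1/(1-\alpha)$. For laws $\mu,\nu$ on $\mathbb R$ with quantile functions $F^{-1},G^{-1}$, the trimmed distance of Alvarez-Esteban et al. (2008) is given by

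$$W_\alpha^2(\mu,\nu)=\inf_{h\in\mathcal C_\alpha}\int_0^1(F^{-1}-G^{-1})^2h'.$$

Symmetric trimming is the choice $h'=I_{[\alpha/2,1-\alpha/2]}/(1-\alpha)$.

If $X$ has law $P$ on $\mathbb R^d$, then $P_u$ is the law of $\langle X,u\rangle$. We write $d_K$ and $d_{BL}$ for the Kolmogorov and bounded Lipschitz distances. The largest difference on half-spaces is $\|P-Q\|_{\mathcal H}=\sup_ud_K(P_u,Q_u)$. Throughout, $Z$ is an independent standard normal variable, with distribution function $\Phi$ and density $\varphi$.

Let $Q$ be a reference law with finite second moments, and let $\sigma(u)$ be the standard deviation of $Q_u$. Our basic hypothesis is

$$W_\alpha(P_u,Q_u)\le\delta\,\sigma(u)\quad\text{for every }u\in\mathbb R^d.\tag{1}$$

We need $Q$ to be high-dimensional in the following sense. Say that $Q$ is *$(K,\eta)$-spread* if there is a linear map $T$ such that, for $X\sim Q$, the vector $z=T(X-EX)$ satisfies

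$$E|z|^2\le K,\qquad \sup_{|v|=1}E\langle z,v\rangle^2\le\eta,\qquad \Pr(|z|<1/2)\le\eta.\tag{2}$$

Say that $Q$ is *$(K,\eta)$-thin* if, in addition, $E\big||z|-1\big|\le\eta$. These conditions and (1) are affine invariant.

Log-concave laws are always assumed to have nonsingular covariance $\Sigma$. Taking $T=(d\Sigma)^{-1/2}$, the thin-shell estimate of Klartag (2007) says that they are all $(1,Cd^{-c})$-thin, with absolute constants $c,C>0$.

### 2.2 A trimmed Cramér–Wold theorem.

In all the results $P$ is an arbitrary probability on $\mathbb R^d$.

**Theorem 2.1** *Given $\alpha<1$, $K$ and $\varepsilon>0$, there is $\eta>0$ with the following property, in every dimension. If $Q$ is $(K,\eta)$-spread and (1) holds with $\delta\le\eta$, then $d_{BL}(P_u,Q_u)\le\varepsilon$ whenever $\sigma(u)=1$.*

For thin laws with regular projections we can give the modulus.

**Theorem 2.2** *Let $\alpha<1$. Assume that $Q$ is $(K,\eta)$-thin and that its centered, standardized projections have densities bounded by $K(1+x^2)^{-3}$. Then (1) implies*

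$$\|P-Q\|_{\mathcal H}\le\frac{C_{\alpha,K}}{\log\big(2+1/(\delta+\eta)\big)}.$$

*In particular, if $Q$ is log-concave, (1) implies*

$$\|P-Q\|_{\mathcal H}\le\frac{C_\alpha}{\log\big(2+\min(d,1/\delta)\big)}.\tag{3}$$

Example 2 shows that (3) has the right order for small $\delta\ge1/d$. For exact agreement on a central window the dependence on $d$ is much better, however narrow the window is.

**Theorem 2.3** *Let $Q$ be log-concave. Assume that $P$ and $Q$ agree on every half-space whose boundary meets a given neighborhood of the mean of $Q$. Then $\|P-Q\|_{\mathcal H}\le C/d$, where $C$ is an absolute constant.*

If $Q$ is centrally symmetric, this hypothesis holds whenever the projections coincide after symmetric trimming at some fixed level $\alpha<1$.

### 2.3 Trimmed distance to normality.

We now drop the reference law and fit the normal model in each direction. The hypothesis is that for every $u\ne0$ there are $m(u)$ and $s(u)>0$ with

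$$W_\alpha(P_u,N_u)\le\delta\,s(u),\qquad N_u=N(m(u),s^2(u)).\tag{4}$$

No relation between the fits in different directions is assumed. For $\alpha\le1/2$ and $\delta\le1$, condition (4) holds if the standardized trimmed distance to normality $\tilde\tau_\alpha$ of Alvarez-Esteban et al. (2010) is at most $\delta^2/4$ for each projection. Indeed, their optimal fit satisfies $W_\alpha^2/s^2\le\tilde\tau_\alpha/((1-\alpha)(1-\tilde\tau_\alpha))$.

**Theorem 2.4** *If $\alpha<1/2$ and $P$ satisfies (4), then*

$$\sup_{u\neq0}d_K(P_u,N_u)\le\frac{C_\alpha}{\log\big(2+\min(d,1/\delta)\big)}.$$

*The same is true for every $\alpha<1$ if (4) holds with the symmetric trimming in all directions.*

This theorem compares each projection with its own fit, and does not assert that the fits come from a single multivariate normal law. For impartial trimming it fails at every $\alpha>1/2$ (Example 3). We do not treat $\alpha=1/2$. Nor do we claim that the dependence on $d$ in Theorems 2.2–2.4 is optimal under exact agreement.

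### 2.4 Processes and samples.

In infinite dimension the conclusions are exact. Linear combinations below are finite.

**Corollary 2.5** *Let $(X_i)_{i\ge1}$ be any sequence of random variables.*

*(a) Let $(Y_i)_{i\ge1}$ be stationary and ergodic, with finite positive variance and atomless spectral measure. Alternatively, let all its finite-dimensional laws be log-concave. If, for some $\alpha<1$, the laws of $\sum a_iX_i$ and $\sum a_iY_i$ are at $W_\alpha$-distance zero for all coefficients, then the two sequences have the same law.*

*(b) If, for some $\alpha<1/2$, every nontrivial combination $\sum a_iX_i$ is at $W_\alpha$-distance zero from some nondegenerate normal law, then $(X_i)$ is Gaussian.*

Since $P$ is arbitrary, the theorems also apply to the empirical measure $P_n$ of an i.i.d. sample. Let $Q$ be log-concave and $\delta_n=\sup_{u\ne0}W_\alpha((P_n)_u,Q_u)/\sigma(u)$. By (3) and the Vapnik–Chervonenkis bound for half-spaces, with probability at least $1-\beta$,

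$$\|P-Q\|_{\mathcal H}\le\frac{C_\alpha}{\log(2+\min(d,1/\delta_n))}+C\sqrt{\frac{d+\log(1/\beta)}{n}}.$$

Thus, asymptotically in the dimension, validating the trimmed projections also validates the parts that were trimmed.

## 3 Examples

Here $\gamma_d$ is the standard normal law on $\mathbb R^d$, and directions are unit vectors.

### 3.1 Example 1, the role of dimension.

Obtain $P$ from $\gamma_d$ by moving the mass of the ball $\{|x|\le r\}$ to the origin. The projected distribution functions do not change outside $[-r,r]$. Hence (1) holds with $\delta=0$ if $2\Phi(r)-1\le\alpha$, and exact uniqueness fails in every finite dimension.

Next take $Q=(1-p)\gamma_d+p\delta_0$ and $P=(1-p)\gamma_d+p\delta_{re_1}$, with $p+r\le\alpha$. Again (1) holds with zero distance, but $d_{BL}(P_{e_1},Q_{e_1})>0$ does not depend on $d$. Since $Q$ satisfies the first two conditions in (2) with $T=I/\sqrt d$ and $\eta=1/d$, the third cannot be dropped.

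### 3.2 Example 2, the logarithm is needed.

For $\xi\ge2$ let $b(x)=(10\xi)^{-1}\cos(\xi x)e^{-\xi x^2/2}$. As $|b'|\le\varphi$, the function $\Phi+b$ is a distribution function. Let $P$ be the product of this law and $\gamma_{d-1}$. Then $\|P-\gamma_d\|_{\mathcal H}\ge1/(10\xi)$.

If $u_1>0$, the distribution function of $P_u$ at $x$ is $\Phi(x)+Eb(V)$, where $V\sim N(a,v)$, $a=x/u_1$ and $v=(1-u_1^2)/u_1^2$. A Gaussian integral gives

$$|Eb(V)|\le\exp\Big(-\frac\xi2\cdot\frac{a^2+\xi v}{1+\xi v}\Big)\le e^{-\xi\min(x^2,1)/2}.$$

The case $u_1<0$ follows by reflection, and $u_1=0$ is trivial. Choose $r=r(\alpha)<1$ so that the levels $\tau$ with $2r\le|\Phi^{-1}(\tau)|\le1/r$ have measure at least $1-\alpha$. For large $\xi$, the quantiles of $P_u$ and $N(0,1)$ differ there by at most $C_\alpha e^{-\xi r^2/2}$.

Given a small $\delta$, take $\xi=C_\alpha'\log(1/\delta)$. Then (1) and (4) hold with $Q=\gamma_d$ and $N_u=N(0,1)$, while the errors in Theorems 2.2 and 2.4 are at least $c_\alpha/\log(1/\delta)$, in every dimension.

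### 3.3 Example 3, trimming more than one half.

Let $\alpha>1/2$ and $a=\Phi^{-1}(\alpha)$. Consider the law with an atom of mass $2\alpha-1$ at zero and density

$$\varphi(|x|+a)=\varphi(a)e^{-x^2/2}e^{-a|x|}$$

elsewhere. Since $e^{-a|x|}$ is a mixture of the functions $e^{-sx^2}$, $s>0$, this is the law of $RZ$ for some $R\ge0$.

Put $X_i=RZ_i$, with independent standard normal $Z_i$. Every unit linear combination has the law above, whose quantile function is $\Phi^{-1}(\tau)-a$ on $(\alpha,1)$. So (4) holds with $\delta=0$ in every dimension, finite or infinite. Yet every projection is at Kolmogorov distance at least $\alpha-1/2$ from every nondegenerate normal law.

## A Appendix

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha$ and $K$. When there is a reference law $Q$, we translate both laws so that $Q$ is centered.

We use two elementary facts repeatedly. First, if $W_\alpha(\mu,\nu)\le\delta$ and $\lambda>1$, Markov's inequality shows that the levels where the quantiles differ by at most $\lambda\delta$ have measure at least $(1-\alpha)(1-\lambda^{-2})$. We call these levels *good*. Unless otherwise stated, $\lambda=2$ and $\kappa=3(1-\alpha)/4$.

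Second, suppose that a distribution function is within $\gamma$ of an $\ell$-Lipschitz function $G$ on an open interval containing $x$ and its $\tau$-quantile $x'$. Then $|G(x)-\tau|\le\gamma+\ell|x-x'|$.

Below, $g$ is a standard normal vector used to choose a direction. Probabilities and laws $\mathcal L(\cdot)$ are computed with $g$ fixed, and $E_g$ averages over it. The first lemma is a form of the Sudakov–Diaconis–Freedman argument.

**Lemma A.1** *Let $Y$ be a random variable, $z$ a random vector and $M$ an event on which $z\ne0$. If $E[I_M\langle z,v\rangle^2/|z|^2]\le\theta$ for all unit $v$, then*

$$E_g\sup_x\big|\Pr(M,\,Y+\langle z,g\rangle\le x)-\Pr(M,\,Y+|z|Z\le x)\big|\le C\theta^{1/8}.$$

**Proof.** The second probability is the mean over $g$ of the first. By the Hermite expansion, the indicators of two half-spaces with unit normals $v,v'$ have Gaussian covariance at most $|\langle v,v'\rangle|$ in absolute value. Using an independent copy $(Y',z',M')$, the variance at a fixed $x$ is therefore at most

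$$E\big[I_MI_{M'}|\langle z,z'\rangle|/(|z||z'|)\big]\le\theta^{1/2}.$$

The same holds with $<x$ in place of $\le x$. Apply both bounds at the points, at most $\theta^{-1/8}$ in number, where the mean function crosses a multiple of $\theta^{1/8}$. Between these points use monotonicity. ■

Call $z$ *$\theta$-diffuse* if $E[\langle z,v\rangle^2(1+|z|^2)^{-2}]\le\theta$ for all unit $v$. Lemma A.1 then applies to $M=\{\theta^{1/4}\le|z|\le\theta^{-1/4}\}$, with $4\theta^{1/2}$ in place of $\theta$. Hence, for every $Y$,

$$E_g\,d_K\big(\mathcal L(Y+\langle z,g\rangle),\mathcal L(Y+|z|Z)\big)\le C\theta^{1/16}+\Pr(M^c).\tag{A.1}$$

The distribution function $G$ of a scale mixture $RZ$ satisfies $G(-x)=1-G(x)$ and $G'(x)\le1/|x|$ for $x\ne0$. It is real analytic on $(0,\infty)$, because $G'$ is a Laplace transform in $x^2$.

**Lemma A.2** *Assume (1) and (2), with $\delta,\eta\le\theta^2$. There is an orthogonal projection $\Pi$ such that $z=\Pi TX$ is $\theta$-diffuse under $P$ and under $Q$, and $E_Q|z-TX|^2\le\theta$.*

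*Let $G_P,G_Q$ be the distribution functions of $|z|Z$ under the two laws. There is $q\in[-1,1]$ such that, for each $n$, if $\theta\le\theta_0(n,\alpha,K)$, then*

$$G_P(x_j)-G_Q(x_j)=q+O(\theta^{1/16})$$

*at $n$ points $x_j\in[c,C]$ with gaps at least $c/n$.*

**Proof.** Start with $z=TX$. While some unit $v$ violates diffuseness under $P$, project $z$ onto $v^\perp$; we may take $v$ in the range of the current projection. By concavity of $s/(1+s)$, each step lowers $E_P[|z|^2/(1+|z|^2)]$ by more than $\theta$. There are thus at most $1/\theta$ steps, and $E_Q|z-TX|^2\le\eta/\theta\le\theta$.

Under $Q$, condition (2) gives diffuseness, $\Pr(|z|<1/4)\le C\theta$ and $\Pr(M^c)\le C\theta^{1/2}$. In particular, $G_Q$ is within $C\theta$ of a 2-Lipschitz function equal to $1/2$ at zero.

Under $P$, the events

$$\{|z|<\theta^{1/4},\ |\langle z,g\rangle|\ge\theta^{1/8}\},\qquad\{|z|>\theta^{-1/4},\ |\langle z,g\rangle|\le\theta^{-1/8}\}$$

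have mean probability at most $\theta^{1/8}$, and likewise with $|z|Z$ in place of $\langle z,g\rangle$. Apart from these events, the contribution of $M^c$ to $P(\langle z,g\rangle\le x)-G_P(x)$ is constant on $\theta^{1/8}\le|x|\le\theta^{-1/8}$.

By Lemma A.1 and Markov's inequality we can therefore fix $g$ and $q$ such that $E_Q\langle z,g\rangle^2\le C$ and

$$Q(\langle z,g\rangle\le x)=G_Q(x)+O(\theta^{1/16})\quad\text{for all }x,$$

$$P(\langle z,g\rangle\le x)=G_P(x)-q+O(\theta^{1/16})\quad\text{for }\theta^{1/8}\le|x|\le\theta^{-1/8}.$$

Now $\langle z,g\rangle$ is a projection of $X$, so (1) applies to it. Remove the good levels within $\kappa/8$ of $0$, $1/2$ or $1$. Of the rest, a set of measure at least $\kappa/4$ lies on one side of $1/2$. Choose $n$ levels $\tau_j$ in this set with gaps at least $\kappa/(8n)$, and let $x_j$ be the corresponding quantiles under $Q$.

The $x_j$ have a common sign, satisfy $c\le|x_j|\le C$, and have gaps at least $c/n$. The quantiles under $P$ are $x_j+O(\theta)$. So both $G_Q(x_j)$ and $G_P(x_j)-q$ equal $\tau_j+O(\theta^{1/16})$. If the points are negative, reflect them and change the sign of $q$. ■

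**Proof of Theorem 2.1.** Suppose there are counterexamples $P_k,Q_k,u_k$ with $\eta_k\to0$. Take $z_k,q_k$ from Lemma A.2, with $\theta_k=\eta_k^{1/2}$. Along a subsequence $q_k\to q$, and $(\langle X,u_k\rangle,|z_k|)$ converges in law under both measures. The limit $(Y,R)$ under $P_k$ takes values in $[-\infty,\infty]\times[0,\infty]$. The limit $(\tilde Y,\tilde R)$ under $Q_k$ takes values in $\mathbb R\times[1/4,\infty)$.

By Lemma A.2, the analytic function $E\Phi(x/R)-E\Phi(x/\tilde R)-q$ has arbitrarily many zeros in $[c,C]$, so it vanishes on $(0,\infty)$. Differentiating and using uniqueness of Laplace transforms, the laws of $R$ and $\tilde R$ agree on $(0,\infty)$. Hence $R\in[1/4,\infty)$ almost surely, and the right side of (A.1) tends to zero under both $P_k$ and $Q_k$.

Fix $t\in(0,1]$ and apply (A.1) to $\langle X,u_k\rangle/t$. We can choose $g_k$ so that the projection $\langle X,u_k\rangle+t\langle z_k,g_k\rangle$ has bounded variance under $Q_k$, and its distribution functions under $P_k$ and $Q_k$ converge locally uniformly to

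$$F_t(x)=E\Phi\Big(\frac{x-Y}{tR}\Big),\qquad\tilde F_t(x)=E\Phi\Big(\frac{x-\tilde Y}{t\tilde R}\Big).$$

Both functions are entire, because $R,\tilde R\ge1/4$.

For any $n$, choose $n$ good levels in $[\kappa/4,1-\kappa/4]$ with gaps at least $\kappa/(4n)$. Their quantiles under $Q_k$ lie in a fixed compact interval and differ by $o(1)$ from those under $P_k$. In the limit we obtain $n$ distinct points of that interval at which $F_t=\tilde F_t$. So $F_t\equiv\tilde F_t$.

Letting $t\to0$ shows that $Y$ and $\tilde Y$ have the same law. Then the bounded Lipschitz distance between the projections along $u_k$ tends to zero, a contradiction. ■

The next two lemmas make the two uses of analyticity quantitative.

**Lemma A.3** *Let $x_1<x_2<x_3$ lie in $[c,C]$, with gaps at least $c$. If $R\ge0$ and $|E\Phi(x_j/R)-\Phi(x_j)-q|\le\gamma$ for $j=1,2,3$ and some $q$, then $E\min(1,(R-1)^2)\le C'\gamma$.*

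**Proof.** Choose a unit vector $(b_j)$ with $\sum b_j=0$ and $\sum b_jx_j\varphi(x_j)=0$, and put $\psi(y)=\sum b_j\Phi(x_jy)$. Then $\psi(0)=\psi(\infty)=0$ and $\psi'(1)=0$.

As a combination of three exponentials in $y^2$, $\psi'$ has at most two positive zeros, counting multiplicity. The zero at 1 is simple, since otherwise $\psi$ would be strictly monotone. Choose the sign so that $\psi''(1)<0$. As $\psi$ vanishes at both ends and has at most one other critical point, 1 is its unique global maximizer on $[0,\infty]$.

The admissible $(x_j,b_j)$ form a compact set. Hence $\psi(1)-\psi(1/r)\ge c'\min(1,(r-1)^2)$ for all $r\ge0$, uniformly. Put $r=R$ and take expectations. ■

We also use Selberg's functions (see Vaaler, 1985). Given a bounded interval $J$ and $\xi\ge1$, there are integrable $S_-\le I_J\le S_+$, with Fourier transforms supported in $[-\xi,\xi]$, such that

$$S_+(s)-S_-(s)\le C\sum_{b\in\partial J}(1+\xi|s-b|)^{-2}.\tag{A.2}$$

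The same holds for arcs of the circle, with trigonometric polynomials of degree at most $\xi$ that depend continuously on the endpoints.

**Lemma A.4** *Let $L=\log(1/\gamma)/100$ and $10\le A\le r\le L^{1/4}$. Put $t^2=r^3/L$ and $n=\lceil64L/r\rceil$. Let $\mu,\nu$ have distribution functions $F,G$, and let $\nu$ have density $f$. Suppose that*

$$D(x)=\int\Phi\Big(\frac{x-s}{t}\Big)\,d(\mu-\nu)(s)$$

*satisfies $|D|\le\gamma$ at $n$ points of $[-A,A]$ with gaps at least $1/(An)$. Then, for $|x|\le r$,*

$$|F(x)-G(x)|\le\frac CL\Big(1+r^2\sup_{|s-x|\le2}f(s)\Big).$$

**Proof.** Let $\varphi_t$ be the $N(0,t^2)$ density. The function $D=(F-G)*\varphi_t$ is entire, and $|D(\zeta)|\le\exp((\operatorname{Im}\zeta)^2/2t^2)\le e^{n/2}$ for $|\zeta|\le8r$.

Interpolate $D$ at the $n$ points. On $|\zeta|\le2r$, the Lagrange polynomial is bounded by

$$\gamma\sum_{j=1}^n\frac{(3rAn)^{n-1}}{(j-1)!(n-j)!}\le\gamma(6eAr)^n\le\gamma^{1/2}.$$

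Hermite's contour formula on $|\zeta|=8r$ bounds the remainder by $\frac43e^{n/2}(3/7)^n\le2e^{-n/3}$. So $|D|\le\varepsilon:=3e^{-L^{3/4}}$ on $|\zeta|\le2r$, and $|D'|\le\varepsilon$ on $|\zeta|\le2r-1$.

Put $\xi=L/r^2$. For $|x'|\le r+1$ and $|\omega|\le\xi$,

$$\Big|\int\varphi_t(x'-s)e^{i\omega s}\,d(\mu-\nu)(s)\Big|=e^{-\omega^2t^2/2}\,|D'(x'+i\omega t^2)|\le\varepsilon.$$

Integrate over $x'\in[x-1,x+1]$. With

$$w(s)=\Phi\Big(\frac{x+1-s}t\Big)-\Phi\Big(\frac{x-1-s}t\Big),$$

the Fourier transforms of the positive measures $w\mu$ and $w\nu$ differ by at most $2\varepsilon$ on $[-\xi,\xi]$. Selberg's functions for $J=[x-2,x]$ have bounded $L_1$ norm, so

$$\Big|\int_Jw\,d(\mu-\nu)\Big|\le\int(S_+-S_-)w\,d\nu+C\xi\varepsilon.$$

Since $t^2\le L^{-1/4}$, we have $w(s)\le\Phi(-1/(2t))\le C/L$ for $|s-x|\ge3/2$. By (A.2), the right side is thus at most $C\xi^{-1}\sup_{|s-x|\le2}f(s)+C/L$. Finally, uniformly in $s$,

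$$I_{\{s\le x\}}=w(s)I_J(s)+\Phi\Big(\frac{x-1-s}t\Big)+O(1/L),$$

and the middle term integrates against $\mu-\nu$ to $D(x-1)=O(\varepsilon)$. ■

**Proof of Theorem 2.2.** We may assume that $\theta=(\delta+\eta)^{1/2}$ is small. Take $z$ from Lemma A.2, and note that $|\Phi(x/\rho)-\Phi(x)|\le C\min(1,|\rho-1|)$. Thinness then gives $G_Q=\Phi+O(\theta^{1/2})$.

Lemmas A.2 and A.3 yield $E\min(1,||z|-1|)\le C\theta^{1/32}$ under $P$, and the same holds under $Q$. By (A.1), under either law, for every $Y$ and $t>0$,

$$E_g\,d_K\big(\mathcal L(Y+t\langle z,g\rangle),\mathcal L(Y+tZ)\big)\le C\theta^{1/32}.\tag{A.3}$$

Let $Y=\langle X,u\rangle$ with $\sigma(u)=1$, and let $\mu=P_u$, $\nu=Q_u$ and $\gamma=\theta^{1/40}$. For a large constant $A$ and $r\in[A,L^{1/4}]$, take $L,t,n$ as in Lemma A.4. Fix $g$ for which both Kolmogorov errors in (A.3) are $O(\theta^{1/32})$ and $Y+t\langle z,g\rangle$ has variance at most $C$ under $Q$.

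Choose $n$ good levels $\tau_j\in[\kappa/4,1-\kappa/4]$ for this projection, with gaps at least $\kappa/(4n)$. Let $x_j$ be their quantiles under $Q$, so that $|x_j|\le A$. The distribution function of $Y+tZ$ is $1/t$-Lipschitz under $P$ and $K$-Lipschitz under $Q$. In both cases its value at $x_j$ is $\tau_j+O(\theta^{1/32}+\delta/t)$.

Both $n$ and $1/t$ are $O(\log(1/\theta))$. It follows that $|D(x_j)|\le\gamma$, and that the $x_j$ have gaps at least $1/(An)$.

Lemma A.4 with $r=\max(A,|x|)$ now gives $|F(x)-G(x)|\le C/L$ for $|x|\le L^{1/4}$. Monotonicity extends the bound to all $x$, since $\nu(|s|\ge L^{1/4})\le C/L$.

For (3), recall that log-concave laws are $(1,Cd^{-c})$-thin and that standardized univariate log-concave densities are at most $Ce^{-c|x|}$. ■

In Theorem 2.4 there is no reference law to supply $T$. We use a variant of the radial isotropic position of Forster (2002) and Klartag (2010) that allows mass on subspaces.

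**Lemma A.5** *For any random vector $X$ in $\mathbb R^d$ and $\theta\ge7/\sqrt d$, there is a linear map $T\ne0$ such that $E[I_{\{TX\ne0\}}\langle TX,v\rangle^2/|TX|^2]\le\theta$ for all unit $v$.*

**Proof.** Suppose that no invertible $T$ works. Put $T_0=I$ and $T_{n+1}=(I-\frac12v_nv_n^\top)T_n$, where $v_n$ violates the bound for $T_n$. The variable $\ell_n=I_{\{X\ne0\}}\log(|X|/|T_nX|)$ lies in $[0,n\log2]$, and each step raises its mean by at least $3\theta/8$. Hence $\Pr(\ell_n\ge\theta n/4)\ge\theta/8$.

Since $\|T_n\|\le1$ and $\det T_n=2^{-n}$, at most $6/\theta$ singular values of $T_n$ are below $e^{-\theta n/8}$. Let $E_n$ be the span of the corresponding right singular vectors. When $\ell_n\ge\theta n/4$, the vector $X/|X|$ is within $e^{-\theta n/8}$ of $E_n$. A subsequential limit $E$ of the $E_n$ therefore satisfies $\dim E\le6/\theta$ and $\Pr(X\in E\setminus\{0\})\ge\theta/8$.

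Project $X$ onto $E^\perp$ and repeat the argument there. Each round raises $\Pr(X=0)$ by at least $\theta/8$, so there are at most $8/\theta$ rounds. Together they remove at most $48/\theta^2<d$ dimensions. ■

**Proof of Theorem 2.4.** We may assume that $\theta=\delta+7/\sqrt d$ is small. Take $\lambda=\lambda(\alpha)$ large in the definition of good levels. Any two sets of good levels then overlap in measure at least $c$, even if one is reflected about $1/2$. For $\alpha<1/2$ this holds because each has measure at least $1/2+c$. For symmetric trimming it holds because each fills three quarters of the same window.

Let $z=TX$ be given by Lemma A.5, and let $G$ be the distribution function of $|z|Z$. By Lemma A.1, fix $g$ with $T^\top g\neq0$ such that the distribution function of $\langle z,g\rangle$ is within $C\theta^{1/8}$ of $G$. After rescaling $T$, and reflecting if necessary, its fit is $N(m,1)$ with $m\ge0$.

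By the overlap property there are $a_0<a_1<a_2<a_3$ in $[c,C]$, with gaps at least $c$, such that all the levels $\Phi(\pm a_j)$ are good. As $G(0)\ge1/2$, the quantile of level $\Phi(-a_0)$ is nonpositive, so $m\le a_0+C\delta$. The points $m\pm a_j$, $j\ge1$, are thus bounded and bounded away from zero. By the symmetry of $G$,

$$G(a_j\pm m)=\Phi(a_j)+O(\theta^{1/8}),\qquad j=1,2,3.$$

In particular $G(a_2+m)-G(a_1+m)\ge c$. This forces $\Pr(c'\le|z|\le C')\ge c'$, and hence $G'\ge c''$ on $[a_1-m,a_1+m]$. Therefore $m=O(\theta^{1/8})$, and Lemma A.3 applies at $a_1,a_2,a_3$. Since $z$ is $\theta$-diffuse at any scale, (A.3) holds under $P$.

Now fix $u\ne0$, and let $Y=(\langle X,u\rangle-m(u))/s(u)$ have distribution function $F$. Take $\gamma,L,r,t,n$ as in the proof of Theorem 2.2. Choose a new $g$ such that $Y_t=Y+t\langle z,g\rangle$ is a shifted projection along a nonzero direction, with law within $C\theta^{1/32}$ of that of $Y+tZ$. Let $N(m_t,s_t^2)$ be its fit.

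We claim that $|m_t|\le C$ and $c\le s_t\le C$. Choose $\tau_1<\dots<\tau_6$ in $[c,1-c]$, with gaps at least $c$, that are good for both $Y$ and $Y_t$. Since $t\le L^{-1/8}$, the Lévy distance between their laws is $o(1)$ as $\theta\to0$, uniformly. So for $i=2,5$,

$$\Phi^{-1}(\tau_{i-1})-o(1)\le m_t+s_t\big(\Phi^{-1}(\tau_i)+O(\delta)\big)\le\Phi^{-1}(\tau_{i+1})+o(1),$$

and the claim follows.

Put $\sigma_t^2=s_t^2-t^2\ge c$. Apply Lemma A.4 to $\mu=\mathcal L(Y)$ and $\nu=N(m_t,\sigma_t^2)$. As interpolation points use $m_t+s_t\Phi^{-1}(\tau)$, for $n$ good levels $\tau\in[c,1-c]$ of $Y_t$ with gaps at least $c/n$. At these points $D=O(\theta^{1/32}+\delta/t)$, as before. We obtain

$$\Big|F(x)-\Phi\Big(\frac{x-m_t}{\sigma_t}\Big)\Big|\le\frac CL\big(1+r^2e^{-cx^2}\big),\qquad|x|\le r.$$

Using this bound at the good levels $\tau_1,\tau_6$ of $Y$ gives $|m_t|+|\sigma_t-1|\le Cr^2/L$. The bound therefore remains true, with other constants, for $|F(x)-\Phi(x)|$. Take $r=\max(A,|x|)$ for $|x|\le L^{1/4}$, and use monotonicity beyond. ■

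**Proof of Theorem 2.3.** We may assume that $Q$ is isotropic, $d$ is large, and the neighborhood is the ball $\{|x|<a\}$. We may also assume that $d$ is odd, by passing to the marginals on a hyperplane containing the direction of interest.

*Moments along lines.* In odd dimension, the Radon inversion formula (Natterer, 1986) writes every smooth $f$ with compact support in the ball as $f(x)=\int_{S^{d-1}}k(u,\langle x,u\rangle)\,du$, where $k(u,t)$ is smooth and vanishes for $|t|\ge a$. Thus $P=Q$ on the ball.

Let $Y_\ell$ be a spherical harmonic of degree $\ell$. For $|t|<a\le|x|$, the Funk–Hecke and Rodrigues formulas give, with $c_\ell\ne0$,

$$\int_{S^{d-1}}Y_\ell(u)I_{\{\langle x,u\rangle\le t\}}\,du=c_\ell\,Y_\ell\Big(\frac x{|x|}\Big)\int_{-1}^{t/|x|}\frac{d^\ell}{ds^\ell}(1-s^2)^{\ell+(d-3)/2}\,ds.$$

The last integrand is a polynomial. It contains $s^j$ with nonzero coefficient whenever $0\le j\le d-3$ and $j\equiv\ell\pmod2$. Integrate against $P-Q$ and compare powers of $t$. This gives

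$$\int h(x/|x|)\,|x|^{-1-j}\,d(P-Q)=0,\qquad0\le j\le d-3,$$

for every spherical harmonic $h$ of parity $(-1)^j$, and hence for every bounded Borel $h$ of that parity.

Write $x=\sqrt d\,\omega/y$, where $y\ne0$ and $\omega$ ranges over a Borel half of the sphere with $\omega_1\ge0$. We have shown that

$$\int|y|\,p(\omega,y)\,d(P-Q)=0\tag{A.4}$$

whenever $p$ is a polynomial in $y$ of degree at most $d-3$, with bounded Borel coefficients.

*Polynomial minorants.* We use two estimates for isotropic log-concave laws, with absolute constants. Paouris (2006) gives $Q(|x|\ge C\sqrt d)\le e^{-\sqrt d}$. Bizeul (2025) gives $Q(|x|^2\le\epsilon d)\le\epsilon^{cd}$ for $\epsilon<c$. So there is an absolute $B$ with

$$Q(|y|<1/B)\le e^{-\sqrt d},\qquad E_Q|y|^j\le B^j\quad(1\le j\le cd).$$

Let $k$ be the largest integer with $4k+1\le\min(cd,d-3)$.

It suffices to treat the half-space $\{x_1>b\}$ with $b>0$, which is the set $\{0<y<y_0\}$ for $y_0=\sqrt d\,\omega_1/b$. Let $H$ be this set or its complement. Apply the periodic form of (A.2), with $y=4B\cos\phi$. For each $\omega$ we obtain a polynomial $p_1$ of degree at most $k$ such that, on $[-4B,4B]$,

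$$0\le I_H-p_1\le C\sum_{e\in\{0,\,y_0,\,\pm4B\}}(1+k|y-e|)^{-2}.$$

Next let

$$p_2(y)=\frac1{4B}\sum_{j=0}^k\binom{2j}j4^{-j}\Big(1-\frac{y^2}{16B^2}\Big)^j,$$

a partial sum of the binomial series for $1/|y|$. On $[-4B,4B]$ we have $0\le|y|p_2\le1$, and $|y|p_2\ge1-Ce^{-ck}$ if also $|y|\ge1/B$.

Since $|p_1p_2|\le C_1k$ on this interval, Chebyshev's growth bound gives $|p_1p_2|\le C_1k(|y|/2B)^{3k}$ outside it. Thus $p=p_1p_2-C_1k(y/2B)^{4k}$ satisfies, for all $y$,

$$0\le I_H-|y|p\le\frac C{(1+k|y-y_0|)^2}I_{\{|y|\ge1/B\}}+\frac C{k^2}+CI_{\{|y|\notin[1/B,2B]\}}+Ck|y|\Big(\frac y{2B}\Big)^{4k}.$$

The last three terms have $Q$-mean $O(1/d)$ by the estimates above. So does the first, because $|y-y_0|=|y|\,|1-x_1/b|$ and the density of $x_1$ is at most $C/|x_1|$. By (A.4),

$$P(H)\ge\int|y|p\,dP=\int|y|p\,dQ\ge Q(H)-C/d.$$

As this holds for the half-space and for its complement, the theorem follows. ■

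**Proof of Corollary 2.5.** For (a) in the stationary case, normalize the variance to one and put $z=d^{-1/2}(Y_i-EY_i)_{i\le d}$. Then $E|z|^2=1$, and $|z|\to1$ by the ergodic theorem. If $\rho_j$ are the autocorrelations, the covariance of $z$ has operator norm at most $(d^{-1}\sum_{|j|<d}\rho_j^2)^{1/2}$. This tends to zero by Wiener's lemma.

So in both cases of (a) the law of $(Y_1,\dots,Y_d)$ is $(1,\eta_d)$-spread, with $\eta_d\to0$. Fix coefficients such that $\sum a_iY_i$ has positive variance, and let $d\to\infty$ in Theorem 2.1. The two combinations have the same law. Combinations of zero variance are limits of these, and the Cramér–Wold theorem concludes.

For (b), fix a nontrivial combination and its normal fit, and let $d\to\infty$ in Theorem 2.4. ■
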